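# On Efficient Adjustment in a Single Time Series: The Causal Graph Does Not Rank Adjustment Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent observations, a causal graph orders valid adjustment sets by asymptotic variance and singles out an optimal one. Belciug, Ferreira and Assaad adapted this theory to summary causal graphs (SCGs) and conjectured that their conclusions extend to a single stationary time series. We show that in this setting the ordering collapses. Take any stationary full-time graph in which the outcome series influences its own future without passing through the treatment series. Take any finite family of back-door sets that contains no *twins*, a relation defined by d-separation. Then every ranking of the family by non-parametric asymptotic variance occurs in some compatible process. Moreover, each set beats all members that carry different information about the outcome, by an arbitrarily large factor, in some process. We deduce that every adjustment set has unbounded regret in a broad class of SCGs, and we disprove the conjecture for least squares as well. Finally, we give a regular estimator that uses only the SCG and is never less efficient than any common back-door set.

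## 1 Introduction

A causal effect can usually be identified by many adjustment sets, and their precision differs. For independent observations the graph settles the choice. Adding pure predictors of the outcome helps, and adding pure predictors of the treatment hurts. Without hidden variables, one set, the O-set, is best for every compatible distribution. This holds for least squares (Henckel et al., 2022) and for non-parametric estimators (Rotnitzky and Smucler, 2020). Runge (2021) and Kim et al. (2026) characterize when an optimal set exists under hidden variables, and Okubo (2026) shows that none need exist for the effect on the treated.

Belciug et al. (2025) brought this theory to dynamic systems described by an SCG. They define a quasi-optimal set and compare it favourably with the two sets $\mathbb A^1$ and $\mathbb A^2$ of Assaad et al. (2024). These comparisons rest on the results above, so they apply to cohorts of independent trajectories. Several of their motivating applications, such as one industrial plant or one intensive-care patient, provide a single trajectory. At the end of their Section 4, they conjecture that their conclusions extend to that case.

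On a single trajectory, the relevant quantity is the long-run variance of the influence function (Ballinari and Wehrli, 2024). Particular examples show that dependence can upset variance comparisons. In an AR(1) model, local projections with and without an extra lag cannot be ranked (Montiel Olea and Plagborg-Møller, 2021). Adjustment can also hurt under carryover in a micro-randomized trial (Cheng et al., 2023) and under network interference (Gao and Ding, 2023). These examples leave open how much of the graphical theory survives, and whether some other set replaces the O-set.

In this paper, we answer both questions for persistent outcomes. Outside an explicit relation between sets, the graph puts no restriction on the ranking of their variances. This holds for every such graph, every lag and every finite family of back-door sets. It holds even if the full-time graph is known, so the cause is the sampling scheme and not the abstraction. Efficiency can still be obtained from the SCG, by an estimator that does not select a set.

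Section 2 sets up the problem. Section 3 states the main theorems. Section 4 draws the consequences for SCGs and gives the efficient estimator. Section 5 discusses limitations, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries and problem setup

There are finitely many series, indexed by integer times. Blackboard letters denote sets of nodes.

**Definition 1 (FT-DAG and SCG).** A *full-time DAG* (FT-DAG) $\mathcal G$ is an acyclic graph on the nodes $V_t$. It is invariant under time shifts, and its edges have lags between $0$ and $\gamma_{\max}$. Its SCG has an edge $V\to W$ whenever some $V_s\to W_t$ is in $\mathcal G$. We then call $\mathcal G$ *compatible* with that SCG.

**Definition 2 (Model).** A *model* on $\mathcal G$ assigns to each series a finite alphabet and a strictly positive, time-invariant kernel $P(V_t\mid \mathrm{Pa}(V_t))$. The process follows its unique stationary law.

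Thus there is no hidden confounding, and causal stationarity and positivity hold. The stationary law is a limit of laws started at finite times, so d-separation implies conditional independence.

We place the treatment at time $0$. Let $X\neq Y$ and $\gamma\ge0$. The alphabet of $Y$ is real, and that of $X$ contains two values $x,x'$. The micro causal effect is
$$\beta=E[Y_\gamma\mid do(X_0=x)]-E[Y_\gamma\mid do(X_0=x')].$$

Let $\mathcal G_0$ be $\mathcal G$ without the edges out of $X_0$. A *back-door set* for $(X_0,Y_k)$ is a finite set that contains no descendant of $X_0$ and d-separates $X_0$ from $Y_k$ in $\mathcal G_0$. By default $k=\gamma$. A *common* back-door set for an SCG is a back-door set in every compatible FT-DAG.

The non-parametric adjustment estimator inserts empirical frequencies into the adjustment formula for $\mathbb Z$. Its influence function is $\varphi_{\mathbb Z}=\varphi^x_{\mathbb Z}-\varphi^{x'}_{\mathbb Z}$, where
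$$\varphi^a_{\mathbb Z}=\frac{1\{X_0=a\}}{P(X_0=a\mid\mathbb Z)}(Y_\gamma-m_a)+m_a-E[m_a],\qquad m_a=E[Y_\gamma\mid X_0=a,\mathbb Z].\tag{1}$$
For a cohort, its asymptotic variance is $\mathrm{Var}(\varphi_{\mathbb Z})$. For one trajectory, frequencies are taken over sliding windows. The Markov chain central limit theorem and the delta method then give the asymptotic variance
$$\sigma^2(\mathbb Z)=\sum_{k=-\infty}^{\infty}\mathrm{Cov}(\varphi_{\mathbb Z},\varphi_{\mathbb Z}\circ T^k),\tag{2}$$
where $T$ is the time shift.

**Example 1.** Take the SCG $X\to Y$ with $\gamma_{\max}=2$ and $\gamma=0$. The quasi-optimal set is $\mathbb Q=\{X_{-1},X_{-2}\}$, which is also the O-set of the densest compatible FT-DAG. Let the $X_t$ be independent fair signs, let $x=1$ and $x'=-1$, and let
$$Y_t=X_{t-1}-X_tX_{t-1}X_{t-2}+e_t,$$
with independent centred noise of variance $s^2$. Then
$$\varphi_{\mathbb Q}=2X_0e_0-2X_{-1}X_{-2},\qquad \varphi_\emptyset=2X_0e_0+2X_0X_{-1}-2X_{-1}X_{-2}.$$
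In a cohort, $\mathbb Q$ wins, with variance $4s^2+4$ against $4s^2+8$. Along a trajectory, the last two terms of $\varphi_\emptyset$ telescope. Hence $\sigma^2(\emptyset)=4s^2$, while $\sigma^2(\mathbb Q)=4s^2+4$.

The example raises three problems.

**Problem 1.** Which rankings of back-door sets by $\sigma^2$ does an FT-DAG allow?

**Problem 2.** Does an SCG determine a set that is optimal, or within a constant factor of optimal?

**Problem 3.** Can one estimator, built from the SCG, match every common back-door set?

## 3 Every ranking of adjustment sets occurs

In this section $\mathcal G$ is fixed and satisfies the following assumption.

**Assumption 1 (Persistent outcome).** $X_0$ is an ancestor of $Y_\gamma$. For some $\ell\ge1$, there is a directed path from $Y_0$ to $Y_\ell$ that contains no node of the series $X$.

The second part holds whenever $Y$ has a self-loop in the SCG.

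**Definition 3 (Twins).** Let $\mathbb Z$ be a back-door set.

- Its *outcome part* $\mathbb Z^Y$ consists of the $Z\in\mathbb Z$ that are d-connected to $Y_\gamma$ given $(\mathbb Z\setminus\{Z\})\cup\{X_0\}$.
- Its *treatment part* $\mathbb Z^X$ consists of the $Z\in\mathbb Z$ that are d-connected to $X_0$ given $\mathbb Z\setminus\{Z\}$.
- It is *lasting* if it is a back-door set for $(X_0,Y_k)$ for every descendant $Y_k$ of $Y_\gamma$.

Two back-door sets are *twins* if they have the same outcome part and, in addition, either have the same treatment part or are both lasting.

By the intersection property of d-separation, the regressions in (1) depend only on $\mathbb Z^Y$, and the propensities only on $\mathbb Z^X$. Sets that agree in both parts therefore have the same influence function. The second half of the twin relation is the confounding equivalence of Pearl and Paz (2014), applied to later outcomes.

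**Theorem 1.** *Under Assumption 1, let $\mathbb Z_1,\dots,\mathbb Z_m$ be back-door sets, no two of which are twins. For all real numbers $c_1,\dots,c_m$ and all $\varepsilon>0$, there are a model on $\mathcal G$ and a constant $C$ such that*
$$|\sigma^2(\mathbb Z_i)-C-c_i|<\varepsilon\qquad(i=1,\dots,m).$$
*In particular, each of the $m!$ strict rankings occurs.*

Since $\sigma^2$ is continuous in the kernels, each ranking holds on an open set of models. When the outcome parts differ, the ratios are also unbounded.

**Theorem 2.** *Under Assumption 1, let $\mathbb Z_1,\dots,\mathbb Z_m$ be back-door sets with $\mathbb Z_i^Y\neq\mathbb Z_1^Y$ for all $i\geq2$. For every $\varepsilon>0$, there is a model on $\mathcal G$ with $\sigma^2(\mathbb Z_1)<\varepsilon$ and $\sigma^2(\mathbb Z_i)>1$ for all $i\ge2$.*

Both theorems also hold, with the same proofs, for the mean $E[Y_\gamma\mid do(X_0=x)]$.

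Both rules for independent data are thereby overturned. The O-set $\mathbb O$ equals its own outcome part. So every back-door set that omits a node of $\mathbb O$ beats $\mathbb O$ by an arbitrarily large factor in some model. And if $\mathbb O$ is not lasting, adding the remaining parents of the treatment strictly lowers the variance in some model.

When no parent of the treatment is a pure instrument, in the following sense, we obtain a complete description of uniform dominance.

**Corollary 1.** *Under Assumption 1, suppose that every parent of $X_0$ has another child lying on a directed path from $X_0$ to some descendant $Y_k$ of $Y_\gamma$. For back-door sets $\mathbb Z$ and $\mathbb W$, the following are equivalent:*

1. *$\sigma^2(\mathbb Z)\le\sigma^2(\mathbb W)$ in every model;*
2. *$\mathbb Z^X=\mathbb W^X$ and $\mathbb Z^Y=\mathbb W^Y$;*
3. *$\varphi_{\mathbb Z}=\varphi_{\mathbb W}$ in every model.*

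The mechanism behind these results is as follows. A persistent outcome can remember a long average of past events. Adding that average to the outcome changes each observation very little. In the long-run variance, however, it adds the same large term to every influence function. The ranking is then governed by the covariances of this term with the different influence functions. These covariances are differences of two functionals that are multiplicative under products of models. Linear independence of characters shows that the covariances can be prescribed freely.

## 4 Efficient estimation from an SCG

We recall two identifiability conditions from Belciug et al. (2025, Theorem 1). Let $X$ be an ancestor of $Y$ in the SCG, and let $\mathrm{Scc}(X)$ be its strongly connected component.

- **Condition A:** $\mathrm{Scc}(X)=\{X\}$.
- **Condition B:** $\gamma=0$, $\mathrm{Scc}(X)\ne\{X\}$, and no member of $\mathrm{Scc}(X)$ is an ancestor of $Y$ once $X$ is deleted.

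The models in Theorems 1 and 2 may have large alphabets and long memory. The next result needs neither to grow with the ratio.

**Theorem 3.** *Let $\gamma_{\max}\ge1$. Consider an SCG that satisfies Condition A or B and in which $Y$ lies on a cycle, possibly a self-loop. There are common back-door sets $\mathbb Z_1,\mathbb Z_2$ such that, for every common back-door set $\mathbb Z$ and every $\kappa>0$, some compatible model has*
$$\sigma^2(\mathbb Z)>\kappa\,\min\{\sigma^2(\mathbb Z_1),\sigma^2(\mathbb Z_2)\}.$$
*The treatments can be independent fair coins, and the alphabet sizes and range of dependence can be chosen independently of $\kappa$.*

Thus every rule that selects a common back-door set from such an SCG has unbounded regret. The conjectured comparison with $\mathbb A^1$ and $\mathbb A^2$ also fails for least squares.

**Proposition 1.** *Consider the SCG $W\to X\to Y$ with self-loops on $W$ and $Y$, and let $\gamma_{\max}=1$ and $\gamma=2$. In some stable linear Gaussian process, least squares on one trajectory has larger asymptotic variance with the quasi-optimal set than with $\mathbb A^1=\mathbb A^2$.*

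For non-parametric adjustment in this SCG, Theorem 2 makes the ratio unbounded.

We now turn to Problem 3. Fix the alphabets, the SCG and a common back-door set $\mathbb Z_0$. Let $K$ be the transition kernel of the whole process given its last $\gamma_{\max}$ states. Let $\Psi_{\mathbb Z}(K)$ be the value of the adjustment formula under the stationary law of $K$. The models on $\mathcal G$ form a manifold $\mathcal M_{\mathcal G}$ of kernels. Gradients and projections refer to the Fisher inner product $\langle\Delta,\Delta'\rangle_K=E_K[\Delta\Delta'/K^2]$.

**Definition 4 (Projected estimator).** From a trajectory of length $n$:

1. Compute the empirical kernel $\hat K$. For each compatible $\mathcal G$, compute the product $\hat K_{\mathcal G}$ of the empirical kernels of the nodes given their parents.
2. Retain the graphs with $|\hat K_{\mathcal G}-\hat K|\le n^{-1/3}$ in Euclidean norm. Let $\tilde K$ be any retained $\hat K_{\mathcal G}$.
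3. Sum the $\langle\cdot,\cdot\rangle_{\hat K}$-orthogonal projections onto the tangent spaces of the retained $\mathcal M_{\mathcal G}$ at $\hat K_{\mathcal G}$. Let $\hat\Pi$ project onto the eigenspaces of this sum with eigenvalues above $n^{-1/3}$.
4. Return $\hat\beta=\Psi_{\mathbb Z_0}(\tilde K)+\langle\hat\Pi\,\nabla\Psi_{\mathbb Z_0}(\hat K),\hat K-\tilde K\rangle_{\hat K}$, or $0$ if a step is undefined.

**Theorem 4.** *At every model compatible with the SCG, $\hat\beta$ is regular and asymptotically normal. Its asymptotic variance is at most $\sigma^2(\mathbb Z)$ for every common back-door set $\mathbb Z$, in any time window.*

The construction applies standard efficiency theory for Markov chains (Billingsley, 1961; Greenwood and Wefelmeyer, 1995). Step 3 preserves regularity at kernels shared by several FT-DAGs.

## 5 Discussion

Neither hypothesis of Theorem 1 can simply be dropped. Without persistence, the graph may have no lagged edges, and the theory for independent data then applies.

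For twins, take the edges $W_t\to X_t\to Y_t$ and $Y_{t-1}\to Y_t$, with $\gamma=0$. The sets $\mathbb Z=\{Y_{-1}\}$ and $\mathbb W=\{Y_{-1},W_0\}$ are lasting twins. Here $\varphi_{\mathbb Z}$ is the conditional expectation of $\varphi_{\mathbb W}$ given the entire series $X$ and $Y$. Jensen's inequality for partial sums gives $\sigma^2(\mathbb Z)\le\sigma^2(\mathbb W)$ in every model. We do not classify dominance between lasting twins beyond Corollary 1.

Theorems 1 to 3 concern what a graph can guarantee. They do not say that the O-set performs badly in typical applications. They show that a guarantee requires assumptions on the mechanisms. Theorem 3 shows that short-range dependence is not enough, and Proposition 1 shows that linearity is not enough. We do not determine which rankings occur in scalar linear models, and we do not treat sets containing descendants of the treatment. The estimator of Theorem 4 enumerates FT-DAGs and is not meant to be computationally efficient.

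## 6 Conclusion

For a persistent outcome observed along one trajectory, the causal graph determines which back-door sets are valid but, apart from twins, allows every ranking of their variances. The optimal and quasi-optimal sets therefore lose their guarantees, and in the SCGs of Theorem 3 no other back-door set can take their place. The SCG still supports an estimator that matches all common back-door sets, if it is used to constrain the transition kernel.

## A Appendix

Write $\|h\|$ for the $L^2$ norm, and put
$$\|h\|_{\rm lr}^2=\sum_k\mathrm{Cov}(h,h\circ T^k)=\lim_n\frac1n\mathrm{Var}\sum_{t=1}^n h\circ T^t.$$
Then $\|\cdot\|_{\rm lr}$ is a seminorm. It vanishes on constants and on differences $h-h\circ T^k$.

We use the walk form of d-separation. Two nodes are d-connected given a set if and only if they are joined by an *open walk*. On such a walk, every collider occurrence is in the set and every other interior occurrence is outside it. On a shortest open walk, each endpoint occurs only once.

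### A.1 Removing zero probabilities

A *circuit* is a stationary structural model on $\mathcal G$, with independent noises and finite alphabets, that has four properties.

- The state of a node is a tuple of components, each computed from the node's noise and from components of its parents.
- Chains of dependence between components have bounded length.
- $P(X_0=a\mid\text{parents})>0$ for $a=x,x'$ and all parent values.
- The outcome is a real function of the state of $Y_\gamma$.

Formulas (1) and (2) define $\sigma^2$ for circuits too.

**Lemma 1.** *For finitely many back-door sets, the vector of variances of a circuit is a limit of such vectors for models, with fixed alphabet sizes and a fixed finite range of dependence.*

*Proof.* Replace the state of each node, independently with probability $\eta$, by a uniform draw. The kernels become strictly positive. Replacements only cut chains of dependence, so (2) has a fixed finite number of nonzero terms.

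Since $\mathbb Z$ contains no descendant of $X_0$, the propensity $P(X_0=a\mid\mathbb Z)$ is an average of values of $P(X_0=a\mid\text{parents})$. Hence the influence functions are bounded uniformly in $\eta$. As $\eta\to0$, the propensities and regressions converge on the support of the circuit. The two processes also agree on any fixed window with probability tending to one. So the influence functions converge in $L^2$, and the variances converge.

Finally, $\sigma^2$ is a quadratic form in the outcome function. An arbitrarily small change makes that function injective, and its values can then serve as the alphabet of $Y$. ∎

### A.2 From finite models to trajectories

In Sections A.2 to A.4, Assumption 1 holds and a finite family of back-door sets is fixed. We call the shifts of the path in Assumption 1 the *loop*.

Suppose that a member of the family is not a back-door set for a descendant $Y_{\gamma+d}$ of $Y_\gamma$. By stationarity, $Y_{\gamma+d}$ is an ancestor of $Y_{\gamma+d\ell}$, and hence of $Y_{\gamma+j\ell}$ for all $j\ge d$. Extending an open walk along these descendants of $X_0$ keeps it open. We may therefore fix a node $S=Y_{\gamma+j\ell}$, with $j\geq1$, such that a member is lasting if and only if it is a back-door set for $(X_0,S)$.

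A *template* consists of the following.

- A finite-state structural model with independent noises on a finite subgraph of $\mathcal G_0$ that contains $X_0$, $Y_\gamma$, $S$ and the family. The variable at $X_0$ is $I\in\{0,1\}$, with $0<P(I=1\mid\text{parents})<1$ for all parent values.
- A real function $f$ of the variable at $Y_\gamma$.
- A real function $g$ of the variable at $S$.

For $\mathbb Z$ in the family, put
$$\pi_{\mathbb Z}=E[I\mid\mathbb Z],\quad H_{\mathbb Z}=I/\pi_{\mathbb Z},\quad \mu_{\mathbb Z}=E[f\mid\mathbb Z],\quad U_{\mathbb Z}=f-\mu_{\mathbb Z},$$
$$v(\mathbb Z)=E\big[(H_{\mathbb Z}U_{\mathbb Z}+Ig)^2\big].$$
The back-door property makes $I$ and $f$ independent given $\mathbb Z$. Thus $E[H_{\mathbb Z}]=1$ and $E[H_{\mathbb Z}U_{\mathbb Z}]=0$.

**Lemma 2.** *For every template and $\varepsilon>0$, some model satisfies $|\sigma^2(\mathbb Z)-v(\mathbb Z)|<\varepsilon$ for all $\mathbb Z$ in the family.*

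*Proof.* We build circuits indexed by $\delta\to0$ for which $\delta\,\sigma^2(\mathbb Z)\to v(\mathbb Z)$. Multiplying the outcome by $\sqrt\delta$ and applying Lemma 1 then gives the result. Implied constants do not depend on $\delta$.

*Step 1: construction.* Let the template lie in the time interval $[-L,L]$. Let $D>2L$ be a multiple of $\ell$, and let $N=\lceil\delta^{-3/2}\rceil$. For each integer $s$, take a copy $\omega_s$ of the template's noise vector and a *gate* $G_s\sim\mathrm{Bernoulli}(\delta)$, all independent. Write $\xi_s=(\omega_s,G_s)$.

Run copy $s$ of the template, driven by $\omega_s$, on the template's nodes shifted by $s$. Different copies use separate components. Let $I_s$ be the treatment variable of copy $s$.

In place of $I_s$, the node $X_s$ stores $G_s$ and the *flag* $G_sI_s$. When $G_s=1$, all its other components are reset to fixed default values. Let $x$ and $x'$ be the two resulting states with gate $1$, having flag $1$ and $0$ respectively.

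Relay the flag in new components along a fixed directed path from $X_s$ to $Y_{s+\gamma}$, with default value $0$. Relay it further along the loop to the shift of $S$. There, form
$$R_s=(\text{flag received})\times(g\text{ of copy }s).$$
Relay $R_s$ along the loop until time $s+\gamma+ND$. The loop avoids the series $X$, so $R_s$ is never reset.

Every component of copy $s$ is a function of $\omega_s$ and $G_{s-L},\dots,G_{s+L}$. Therefore $Y_\gamma$ holds the independent, identically distributed variables $R_{-D},\dots,R_{-ND}$. Put
$$\bar A=\frac1{N\delta}\sum_{j=1}^N(R_{-jD}-E[R_0]),$$
and let $A$ be $\bar A$ truncated to $[-1,1]$. The outcome at $Y_\gamma$ is
$$(\text{flag received from }X_0)\times\big((f\text{ of copy }0)+A\big).$$
This defines a circuit.

The $R_s$ are bounded and vanish unless $G_s=1$. The moment formulas for independent sums give
$$\|\bar A\|^2=O\big((N\delta)^{-1}\big)=O(\delta^{1/2}),\qquad \|A-\bar A\|^2\le E[\bar A^4]=O\big((N\delta)^{-2}\big)=O(\delta).\tag{3}$$

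*Step 2: the influence function.* The outcome is zero when $X_0=x'$, so $\varphi^{x'}_{\mathbb Z}=0$. Let $Y^x$ be the potential outcome under $do(X_0=x)$. It is uniformly bounded. None of $Y^x$, $I_0$ and $\mathbb Z$ depends on $G_0$. By the back-door property, $Y^x$ is independent of $X_0$ given $\mathbb Z$.

Put $p=E[I_0\mid\mathbb Z]$, which is bounded away from zero, and $u=E[Y^x\mid\mathbb Z]$. Up to an additive constant,
$$\varphi_{\mathbb Z}=\frac{G_0}{\delta}\,\frac{I_0}{p}\,(Y^x-u)+u.\tag{4}$$

*Step 3: comparison with the template.* A star denotes a template quantity computed from $\omega_0$ without resets. Split the components of $\mathbb Z$ into those of copy $0$, written $Z^0$, and the rest, written $Z^r$. The relays of copy $0$ lie on descendants of $X_0$, so $Z^0$ contains only template variables. Both $Z^r$ and $A$ are functions of $(\xi_s)_{s\ne0}$.

Let $F$ be the event that $G_k=0$ for all $0<|k|\le L$. Its complement has probability $O(\delta)$. On $F$,
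$$Z^0=Z^*,\qquad I_0=I^*,\qquad Y^x=f^*+A,\qquad R_0=G_0I^*g^*.$$

We claim that uniformly bounded variables $h,h^*$ that agree on $F$ satisfy
$$\big\|E[h\mid Z^0,Z^r]-E[h^*\mid Z^*,Z^r]\big\|^2=O(\delta).\tag{5}$$
Write the two conditional expectations as $q(Z^0,Z^r)$ and $q^*(Z^*,Z^r)$, with $q,q^*$ uniformly bounded everywhere. For $d=q-q^*$,
$$\begin{aligned}E[d(Z^*,Z^r)^2]&=E\big[d(Z^*,Z^r)\,(q(Z^*,Z^r)-h^*)\big]\\&=E\big[d(Z^0,Z^r)\,(q(Z^0,Z^r)-h)\big]+O(\delta)=O(\delta).\end{aligned}$$
Since $q(Z^0,Z^r)=q(Z^*,Z^r)$ on $F$, this proves (5).

Put $A^\circ=A-E[A\mid Z^r]$. By (5) and independence,
$$\|p-\pi^*\|^2=O(\delta),\qquad \|u-(\mu^*+A-A^\circ)\|^2=O(\delta).$$
Substitute these approximations into (4). In the final summand $u$, replace $A$ by $\bar A$ using (3). The variable $\bar A$ is a centred average of shifts of $R_0/\delta$, so the two differ by a term of long-run seminorm zero. Up to such terms,
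$$\varphi_{\mathbb Z}=\frac{G_0}{\delta}(H^*U^*+I^*g^*)+\mu^*+\Big(\frac{G_0H^*}{\delta}-1\Big)A^\circ+\Big(\frac{G_0}{\delta}-1\Big)B+B'.\tag{6}$$
Here $B$ collects the errors multiplied by $G_0/\delta$, and $B'$ is $B$ plus the remaining errors. Both have squared norm $O(\delta)$, and $B$ does not depend on $G_0$. Every variable in (6) is a function of the $\xi_s$ with $-O(N)\le s\le2L$.

*Step 4: only the first term matters.* We have
$$\delta\|\mu^*\|^2_{\rm lr}=O(\delta),\qquad \delta\|B'\|_{\rm lr}^2=O(\delta N)\|B'\|^2=O(\delta^{1/2}).$$

The third and fourth terms of (6) have the form $MQ$. The factor $M$ is a centred function of $\xi_0$ in the third term and of $G_0$ in the fourth, with $\|M\|^2=O(1/\delta)$. The factor $Q$ does not depend on that argument. For $k>2L$, integrating out $\xi_k$ or $G_k$ shows that $MQ$ and $(MQ)\circ T^k$ are uncorrelated. Hence
$$\delta\|MQ\|_{\rm lr}^2\le\delta(4L+1)\|M\|^2\|Q\|^2=O(\|Q\|^2).$$
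This tends to zero for $Q=B$. It also does for $Q=A^\circ$, by (3) and $\|A^\circ\|\le\|\bar A\|$.

The first term of (6) is a function of $\xi_0$, so its long-run variance equals its variance, which is $v(\mathbb Z)/\delta+O(1)$. The triangle inequality gives $\delta\,\sigma^2(\mathbb Z)\to v(\mathbb Z)$. ∎

### A.3 Adjustment sets as characters

For a template, define
$$\chi_{\mathbb Z}=E[H_{\mathbb Z}\,\mu_{\mathbb Z}\,g],\qquad \Lambda_{\mathbb Z}=E[H_{\mathbb Z}U_{\mathbb Z}\,g]=E[H_{\mathbb Z}fg]-\chi_{\mathbb Z}.$$

We use models supported on one walk, in the spirit of completeness proofs for d-separation (Geiger and Pearl, 1990). The colliders of a walk cut it into $r$ segments, each with a single source. In the *sign model* of the walk, each occurrence of a node has its own component. The sources draw independent signs $s_1,\dots,s_r$, which are fair unless stated otherwise. These are copied along their segments, and the colliders store the products $s_is_{i+1}$.

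Two properties follow. The product of the two end signs equals the product of the collider signs. Reversing all sources fixes the colliders, so for fair signs each end sign is independent of the colliders.

We can *hide* an endpoint $Z$ by deleting its component. If $Z$ was a source, its neighbour on the walk draws that sign as private noise. Hiding does not change the joint law of the other nodes.

**Lemma 3.** *Let $\mathbb Z$ and $\mathbb W$ belong to the family.*

*(a) If $\mathbb Z^Y\ne\mathbb W^Y$, there is a template in which $I$ is an independent fair coin, $f=g$ is a fair sign, each member of the family either determines $f$ or is independent of it, and exactly one of $\mathbb Z,\mathbb W$ determines $f$.*

*(b) If $\mathbb Z$ and $\mathbb W$ are not twins, then $\chi_{\mathbb Z}\ne\chi_{\mathbb W}$ on some template.*

*Proof.* (a) By symmetry, take $Z\in\mathbb Z^Y\setminus\mathbb W^Y$. Take a shortest walk from $Z$ to $Y_\gamma$ that is open given $(\mathbb Z\setminus\{Z\})\cup\{X_0\}$. It avoids $X_0$. Otherwise $X_0$ would be a collider, and the part after its last occurrence would be a walk in $\mathcal G_0$ open given $\mathbb Z$.

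Use the sign model of this walk, with $I$ an independent fair coin. Let $f$ be the sign at $Y_\gamma$, and relay it along the loop to give $g=f$. No member of the family contains a relay node. All components other than $I$ are products of independent fair signs. By linear algebra over the two-element field, any set of them determines $f$ or is independent of it.

The set $\mathbb Z$ determines $f$. Once $Z$ is hidden, $\mathbb Z$ holds only collider signs and is independent of $f$. On the other hand, $\mu_{\mathbb W}=E[f\mid\mathbb W^Y]$ is unaffected by hiding $Z$. One of the two versions is the required template.

(b) In the template of (a), $\chi=E[\mu f]$ equals $1$ for one set and $0$ for the other. So we may assume that $\mathbb Z^X\ne\mathbb W^X$ and that the sets are not both lasting. Label them so that $\mathbb Z$ is not lasting and, if $\mathbb W$ is not lasting either, so that $\mathbb Z^X\not\subseteq\mathbb W^X$. Take $f=1$, so that $\chi_{\mathbb Z}=E[H_{\mathbb Z}g]$.

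Take a shortest walk from $X_0$ to $S$ in $\mathcal G_0$ that is open given $\mathbb Z$. Use its sign model, with each source equal to $+1$ with probability $2/3$. Let $b=s_1$ be the sign arriving at $X_0$, and let $g=s_r$. Then $g=\zeta b$, where $\zeta$ is the product of the collider signs. At $X_0$, store only $I$, with $P(I=1\mid b)=(1+\theta b)/2$ and $|\theta|<1$. Writing $w=E[b\mid\mathbb Z]$, we get
$$\chi_{\mathbb Z}=\Phi(\theta):=E\Big[\zeta\,\frac{w+\theta}{1+\theta w}\Big].$$

The collider signs determine the number $j$ of sources equal to $s_1$. Given them, the odds of $b=1$ are $2^{2j-r}$. So the value $w_0=(2^r-1)/(2^r+1)\in(0,1)$ is taken by $w$ on exactly one configuration of the colliders. The rational function $\Phi$ therefore has a pole at $-1/w_0$. In particular, it is not affine on $(-1,1)$.

If $\mathbb W$ is lasting, then $I$ and $g$ are independent given $\mathbb W$. Hence $\chi_{\mathbb W}=E[g]=\Phi(0)$, and any $\theta$ with $\Phi(\theta)\ne\Phi(0)$ works.

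Otherwise take $Z\in\mathbb Z^X\setminus\mathbb W^X$ and a shortest walk from $Z$ to $X_0$ that is open given $\mathbb Z\setminus\{Z\}$. Its last edge points into $X_0$, because $\mathbb Z$ contains no descendant of $X_0$. Add an independent fair sign model of this walk, and let $a$ be its sign arriving at $X_0$. Again store only $I$ at $X_0$, now with $P(I=1\mid a,b)=(1+\theta_ab)/2$.

The set $\mathbb Z$ determines $a$, so $\chi_{\mathbb Z}=(\Phi(\theta_+)+\Phi(\theta_-))/2$. If $Z$ is hidden on the second walk, then $\chi_{\mathbb Z}=\Phi((\theta_++\theta_-)/2)$. These values differ for suitable $\theta_\pm$, since $\Phi$ is continuous and not affine. But $\chi_{\mathbb W}$ depends only on the law of $(I,g,\mathbb W^X)$, which is the same in both versions. ∎

**Lemma 4.** *If the family contains no twins, the functions $\Lambda_{\mathbb Z}$ on templates are linearly independent.*

*Proof.* Define the product $\mathfrak t\otimes\mathfrak t'$ of two templates by running them independently in separate components and taking $II'$, $ff'$ and $gg'$. This is a template, because $X_0$ has no children in $\mathcal G_0$. Both $H_{\mathbb Z}$ and $\mu_{\mathbb Z}$ factorize, so $\chi_{\mathbb Z}$ and $E[H_{\mathbb Z}fg]$ are multiplicative.

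Each $\chi_{\mathbb Z}$ equals $1$ when $f=g=1$, and the $\chi_{\mathbb Z}$ are distinct by Lemma 3. Distinct nonzero multiplicative maps from a semigroup to a field are linearly independent, by the Dedekind–Artin lemma. So the $\chi_{\mathbb Z}$ are linearly independent.

Let $\mathfrak n$ be the template in which $I$ is an independent fair coin and $f=g$ is a fair sign drawn at $Y_\gamma$ and relayed to $S$. It has $E[H_{\mathbb Z}fg]=1$ and $\chi_{\mathbb Z}=0$ for every $\mathbb Z$. Hence
$$\Lambda_{\mathbb Z}(\mathfrak t\otimes\mathfrak n)-\Lambda_{\mathbb Z}(\mathfrak t)=\chi_{\mathbb Z}(\mathfrak t).$$
Any linear relation among the $\Lambda_{\mathbb Z}$ thus holds among the $\chi_{\mathbb Z}$, and is trivial. ∎

### A.4 Proofs for Section 3

**Proof of Theorem 1.** By Lemma 4, there are templates $\mathfrak t_1,\dots,\mathfrak t_m$ for which the matrix $(\Lambda_{\mathbb Z_i}(\mathfrak t_k))_{i,k}$ is invertible. Run them independently and take
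$$I=\prod_kI^{(k)},\qquad f=\sum_kf^{(k)},\qquad g=\sum_k\lambda_kg^{(k)}.$$
Then $H_{\mathbb Z}=\prod_kH^{(k)}_{\mathbb Z}$ and $U_{\mathbb Z}=\sum_kU^{(k)}_{\mathbb Z}$. Using $I^2=I$, $E[H^{(k)}]=1$ and $E[H^{(k)}U^{(k)}]=0$, we obtain
$$v(\mathbb Z_i)=E[H_{\mathbb Z_i}^2U_{\mathbb Z_i}^2]+2\sum_k\lambda_k\Lambda_{\mathbb Z_i}(\mathfrak t_k)+E[Ig^2].$$
The first term does not depend on $\lambda$. Choose $\lambda$ so that the first two terms sum to $c_i$ for every $i$. Put $C=E[Ig^2]$ and apply Lemma 2. ∎

**Proof of Theorem 2.** For each $k\ge2$, take the template of Lemma 3(a) for the pair $(\mathbb Z_1,\mathbb Z_k)$, with sign $f^{(k)}$. Run these independently, with a single independent fair coin $I$, and let $f=\sum_kf^{(k)}$.

Then $H_{\mathbb Z}=2I$, and $U_{\mathbb Z}$ is the sum of those $f^{(k)}$ that $\mathbb Z$ does not determine. Every $f^{(k)}$ is available at $S$, so we may take $g=-2U_{\mathbb Z_1}$. This gives
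$$v(\mathbb Z)=2E[(U_{\mathbb Z}-U_{\mathbb Z_1})^2],$$
which is $0$ for $\mathbb Z_1$ and at least $2$ for every other member. Apply Lemma 2. ∎

**Proof of Corollary 1.** We noted after Definition 3 that statement 2 implies statement 3, which clearly implies statement 1.

Assume statement 1. By Theorem 1, the sets are twins, so it remains to treat the case where both are lasting. For each parent $V$ of $X_0$, the hypothesis gives a path $X_0\leftarrow V\to\cdots\to Y_k$ whose nodes after $V$ are descendants of $X_0$. A lasting set must block it and so contains $V$. Both sets therefore contain $\mathrm{Pa}(X_0)$, and both treatment parts equal $\mathrm{Pa}(X_0)$. ∎

### A.5 Proofs for Section 4

**Proof of Theorem 3.** Under either condition, $Y\notin\mathrm{Scc}(X)$. So no series on a cycle through $Y$ is an ancestor of $X$. Take a shortest directed path from $X$ to such a cycle, and write the cycle as $C^1\to\dots\to C^q\to C^1$, starting at the entry point.

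Let $\mathcal G$ contain every SCG edge at lag $1$, and the edges of the simple path $X\to\dots\to C^1\to\dots\to C^q$ at lag $0$. This is a compatible FT-DAG. It has directed paths from $X_t$ and from $C^q_{t-1}$ to every $Y_s$ with $s\ge t$, the latter staying within the series of the cycle.

Let $\mathbb K$ be the set of time-$0$ nodes of $\mathrm{Scc}(X)$. Let $\mathbb Z_1$ consist of the nodes outside $\mathbb K$, at times $-\gamma_{\max},\dots,0$, whose series has a child in $\mathrm{Scc}(X)$. Let $\mathbb Z_2=\mathbb Z_1\cup\{C^q_{-1}\}$. Both are instances of the first item of the criterion of Belciug et al. We check that they are common back-door sets.

Neither set contains a descendant of $\mathbb K$ in any compatible FT-DAG. Consider the edge by which a back-door path first leaves $\mathbb K$. If it points into $\mathbb K$, its tail is a non-collider in $\mathbb Z_1$, which blocks the path. Otherwise it points out of $\mathbb K\setminus\{X_0\}$, so Condition B holds. The path then cannot remain directed up to $Y_0$, and its next collider blocks it.

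Now let the $X_t$ be independent fair signs, with $x=1$ and $x'=-1$. Let each $C^q_t$ draw and store an independent fair sign $B_t$. Relay copies along the paths above, so that $Y_\gamma$ holds $X_0,X_{-1},B_{-1},B_{-2}$. Take the outcome $B_{-1}-\lambda X_0X_{-1}B_{-2}$. For every back-door set, (1) gives
$$\varphi_{\mathbb Z}=2X_0\big(B_{-1}-E[B_{-1}\mid\mathbb Z]\big)-2\lambda X_{-1}B_{-2}.$$

A set either holds a copy of $B_{-1}$, as $\mathbb Z_2$ does, or is independent of it, as $\mathbb Z_1$ is.

- If $\mathbb Z$ holds a copy, take $\lambda=1$. Then $\sigma^2(\mathbb Z)=4$, and $\sigma^2(\mathbb Z_1)=0$ by telescoping.
- Otherwise take $\lambda=0$. Then $\sigma^2(\mathbb Z)=4$ and $\sigma^2(\mathbb Z_2)=0$.

Apply Lemma 1, whose perturbation leaves the treatments independent and fair. ∎

**Proof of Proposition 1.** The definitions in Belciug et al. give the quasi-optimal set $\mathbb Q=\{X_{-1},X_1,X_2,Y_{-1}\}$ and
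$$\mathbb A^1=\mathbb A^2=\{X_{-2},X_{-1},Y_{-2},Y_{-1},W_{-1},W_0\}.$$
With independent standard Gaussian noises and $0<\rho<1$, let
$$W_t=\rho W_{t-1}+\sqrt{1-\rho^2}\,\eta_t,\qquad X_t=W_t+\epsilon_t,\qquad Y_t=-\rho Y_{t-1}+bX_t+e_t.$$

First take $b=0$. For both sets, the outcome residual is $u=e_2-\rho e_1+\rho^2e_0$. Let $r$ be the residual of $X_0$ on the adjustment set. The two residual processes are independent. So the asymptotic variance of least squares is
$$\sum_{|k|\le2}c_r(k)c_u(k)\big/c_r(0)^2,$$
where $c_r$ and $c_u$ are their autocovariances.

As $\rho\to1$, the values of $c_u$ at lags $0,1,2$ tend to $(3,-2,1)$. For $\mathbb A^1$ we have $r=\epsilon_0$, so the variance tends to $3$.

For $\mathbb Q$, note that $\mathrm{Cov}(X_s,X_t)\to1+1\{s=t\}$. The coefficients of $r$ tend to those of $X_0-(X_{-1}+X_1+X_2)/4$, and $c_r$ tends to $(5/4,-3/8,-1/8)$. The variance tends to
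$$\frac{15/4+3/2-1/4}{25/16}=\frac{16}5>3.$$
By continuity, the inequality holds for some $\rho<1$, and then for all small $b\ne0$. ∎

**Proof of Theorem 4.** We use three standard facts about strictly positive finite Markov chains. Let $\Delta$ be a perturbation of $K$. Its score $s=\Delta/K$ is a martingale difference, so $\|s\|^2_{\rm lr}=\langle\Delta,\Delta\rangle_K$.

- The family is locally asymptotically normal with these scores.
- $\langle\Delta,\hat K-K\rangle_K=n^{-1}\sum_ts\circ T^t+o_P(n^{-1/2})$.
- For $h$ depending on a finite window, the derivative of $E_K[h]$ in direction $\Delta$ is the long-run covariance of $h$ and $s$.

By the third fact, the derivative of $\Psi_{\mathbb Z}$ in direction $\Delta$ is the long-run covariance of $\varphi_{\mathbb Z}$ and $s$. Taking $\Delta=\nabla\Psi_{\mathbb Z}$ and applying Cauchy–Schwarz gives
$$\langle\nabla\Psi_{\mathbb Z},\nabla\Psi_{\mathbb Z}\rangle_K\le\sigma^2(\mathbb Z).\tag{7}$$

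If $K\in\mathcal M_{\mathcal G}$, then $\hat K_{\mathcal G}-K=O_P(n^{-1/2})$. Otherwise $\hat K_{\mathcal G}$ converges to a kernel other than $K$. There are finitely many compatible graphs. So with probability tending to one, the retained graphs are exactly those with $K\in\mathcal M_{\mathcal G}$.

Let $\mathcal T$ be the sum of their tangent spaces at $K$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. The sum in step 3 converges at rate $n^{-1/2}$ to a positive semidefinite operator with range $\mathcal T$. Hence $\hat\Pi\to\Pi$ in probability.

Put $e=\Pi\nabla\Psi_{\mathbb Z_0}(K)$. Since $\tilde K$ and $K$ lie on one of these manifolds, $\tilde K-K$ is within $O_P(1/n)$ of $\mathcal T$. A Taylor expansion gives
$$\hat\beta-\beta=\langle e,\tilde K-K\rangle_K+\langle e,\hat K-\tilde K\rangle_K+o_P(n^{-1/2})=\langle e,\hat K-K\rangle_K+o_P(n^{-1/2}).$$
Thus $\hat\beta$ is asymptotically normal with variance $\langle e,e\rangle_K$.

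Every direction $\Delta$ of compatible local alternatives lies in $\mathcal T$, and the derivative of $\beta$ in that direction is $\langle e,\Delta\rangle_K$. Le Cam's third lemma therefore gives regularity.

Finally, let $\mathbb Z$ be any common back-door set. The functionals $\Psi_{\mathbb Z}$ and $\Psi_{\mathbb Z_0}$ agree on every $\mathcal M_{\mathcal G}$. Hence $e=\Pi\nabla\Psi_{\mathbb Z}(K)$, and (7) gives $\langle e,e\rangle_K\le\sigma^2(\mathbb Z)$. ∎
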